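\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathtools}
\usepackage{indentfirst}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\TM}{\mathbb{T}}
\newcommand{\Ann}{\mathrm{Ann}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\srt}[1]{\mathsf{#1}}
\newcommand{\eqS}{\equiv_{\mathrm{S5}}}

\begin{document}

\title{\bf Undecidability of the simplification of action models by sequential decomposition}
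\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An action model can be simplified by replacing it with one smaller action model, or by splitting it into a sequence of smaller ones. The equivalence of two sequences is decidable, and Li showed that a smallest equivalent single action model is computable. We prove that simplification of the second kind is undecidable. Throughout, action models are finite, do not change facts, and have preconditions in the basic modal language over infinitely many propositions.

Over arbitrary Kripke models with at least two agents, it is undecidable whether a three-event action model is equivalent to a sequence, of any length, of action models with fewer events. More strongly, for every $N\ge3$, no algorithm separates the $N$-event action models that split into steps with at most two events from those for which every equivalent sequence has a step with at least $N$ events.

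With at least three agents, three further problems are undecidable over every class of Kripke models that contains the finite S5 models: whether a four-event action model is a composition of two two-event ones; whether a six-event action model is equivalent to a sequence with at most five events in total; and whether one given action model can be completed to another by a second step. In the first of these, the modal depth needed by the factors has no computable bound. All the hard instances have equivalence relations and a single actual event.
\end{abstract}

\section{Introduction}

Action models describe communication in dynamic epistemic logic, and executing two of them in turn amounts to executing their composition \cite{BMS,BM}. Two action models are equivalent if they produce bisimilar results on every Kripke model. Van Eijck, Ruan and Sadzik \cite{ERS} introduced action emulation in order to compare descriptions of a communicative action and to simplify them. The theory was developed by Sietsma and van Eijck \cite{SE} and by Li \cite{Li}, and it yields decision procedures for the equivalence. Li also showed how to compute an equivalent action model with the fewest events. The key to that result is that the preconditions of a smallest model never need to be deeper than those of the given one. Li ends by observing that a small event space need not make an action simple, and asks for better notions of simplification. Composition offers a natural candidate. The numbers of events multiply under composition, so a large action model may have a much shorter description as a sequence of small steps, which we call a plan. Building models from small parts has been studied for a parallel composition by van Eijck, Sietsma and Wang \cite{ESW}, and for a syntax of actions, up to a given modal depth, by French, Hales and Tay \cite{FHT}. We ask whether one can decide that a sequential decomposition exists. We measure a plan by its width, the number of events of its largest step, and by its size, the total number of events of its steps.

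Neither measure can be minimized by an algorithm. For the width, with at least two agents and over arbitrary Kripke models, it is impossible even to tell whether an $N$-event action model splits into steps with at most two events or does not split into smaller steps at all (Theorem \ref{ThmWidth}). This holds for every $N\ge3$. For the size, with at least three agents, the obstruction appears already with two steps (Theorem \ref{ThmSize}). That theorem holds over every class containing the finite S5 models, so it covers the model classes of K, KD45, S4 and S5. It also shows that divisibility of action models is undecidable, and that Li's depth bound has no computable analogue for two factors (Proposition \ref{ProDepth}). These questions differ from the undecidable plan existence problem \cite{BA,Ach}. There the initial model, the goal and the available actions are given, and the difficulty is the unbounded length of the plan. Here the steps may be chosen freely, the plan must be correct on all models at once, and in Theorem \ref{ThmSize} its length is two.

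Three ideas in the proofs have earlier sources. Encoding a tiling by paths that repeated announcements shorten is due to Miller and Moss \cite{MM}. The first part of Lemma \ref{LemRel} is the standard fooling set argument for Boolean rank; see \cite{CG} for factorizations of Boolean matrices. Asking whether two inputs with the same image can disagree on a query, and passing back and forth between the two inputs, is familiar from view determinacy in databases \cite{NSV,GM}. We use no theorem from these papers.

Section \ref{SecPre} fixes the notation and lists the classical facts that we use. Section \ref{SecWidth} treats the width. Section \ref{SecHide} constructs an announcement after which a certain formula can be recovered exactly when a given Turing machine halts. Section \ref{SecSize} applies it to the size. Section \ref{SecComp} derives the consequences for the decision problems, and Section \ref{SecConc} concludes.

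\section{Preliminary definitions and results}
\label{SecPre}

\begin{definition}[modal language]
Let $A$ be a finite set of agents and $\cP$ a countably infinite set of propositions. The language $\cL$ is given by $\phi::= p\mid\lnot\phi\mid\phi\lor\phi\mid\lozenge_i\phi$, where $p\in\cP$ and $i\in A$, with the usual abbreviations. The depth $\delta(\phi)$ is the greatest nesting of modalities in $\phi$.
\end{definition}

\begin{definition}[Kripke model]
A Kripke model $\cM$ consists of a set of worlds, a valuation, a relation $\to_i$ for each $i\in A$, and a set of actual worlds. It is an S5 model if every $\to_i$ is an equivalence relation. Truth $\cM,w\vDash\phi$ and bisimulations are defined as usual \cite{BRV}. A $P$-bisimulation is only required to respect the propositions in $P\subset\cP$. For $H\subset A$, the $H$-component of $w$ is the set of worlds reachable from $w$ by zero or more edges of agents in $H$, together with its valuation and these edges.
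\end{definition}

\begin{definition}[action model, update]
An action model $\cA$ consists of a finite nonempty event set $E^\cA$, a map $\Pre^\cA:E^\cA\to\cL$, a relation $\to_i$ on $E^\cA$ for each $i\in A$, and a set $E_0^\cA$ of actual events. Its frame is $E^\cA$ with the relations. We write $|\cA|$ for $|E^\cA|$ and $\delta(\cA)$ for the greatest depth of a precondition.

The worlds of $\cM\otimes\cA$ are the pairs $(w,x)$ with $\cM,w\vDash\Pre^\cA(x)$. Such a pair has the valuation of $w$ and is actual iff $w$ and $x$ are. Moreover, $(w,x)\to_i(v,y)$ iff $w\to_iv$ and $x\to_iy$. We say that $(w,x)$ lies over $w$, or projects to $w$.
\end{definition}

\begin{definition}[action equivalence]
Let $\cK$ be a class of Kripke models. We write $\cA\equiv_\cK\cB$ if, for every $\cM\in\cK$, each actual world of $\cM\otimes\cA$ is bisimilar to an actual world of $\cM\otimes\cB$, and conversely. We write $\equiv$ when $\cK$ is the class of all Kripke models, and $\eqS$ when $\cK$ is the class of all finite S5 models.
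\end{definition}

The reduction axioms \cite{BMS,DHK} compute from $\cA$, $x\in E^\cA$ and $\phi\in\cL$ a formula $\langle\cA,x\rangle\phi\in\cL$ of depth at most $\delta(\phi)+\delta(\cA)$. It holds at $w$ iff $(w,x)$ is a world of $\cM\otimes\cA$ that satisfies $\phi$.

\begin{definition}[composition, plan]
The composition $\cA;\cB$ has the events $E^\cA\times E^\cB$, the product relations, the actual events $E_0^\cA\times E_0^\cB$, and $\Pre^{\cA;\cB}(x,y)\coloneqq\langle\cA,x\rangle\Pre^\cB(y)$. Thus $\cM\otimes(\cA;\cB)$ may be identified with $(\cM\otimes\cA)\otimes\cB$.

A plan is a sequence $\cB_1,\dots,\cB_n$ of action models with $n\ge1$, called its steps. Its width is $\max_j|\cB_j|$ and its size is $\sum_j|\cB_j|$. It is equivalent to $\cA$ over $\cK$ if $\cB_1;\dots;\cB_n\equiv_\cK\cA$.
\end{definition}

\begin{definition}[announcement]
Let $H\subset A$. An $H$-frame is a frame in which $\to_i$ is the identity for $i\in H$ and is universal for $i\notin H$. The announcement $\Ann_H(\phi_0,\dots,\phi_{n-1})$ to $H$ is the action model with events $0,\dots,n-1$, an $H$-frame, preconditions $\phi_0,\dots,\phi_{n-1}$, and the single actual event $0$. The public announcement $!\phi$ is $\Ann_A(\phi)$. We write $\cM|\phi$ for its result and $\langle!\phi\rangle$ for $\langle!\phi,0\rangle$.
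\end{definition}

So the agents in $H$ hear which message is sent, while the others know only the list of possible messages. We fix an agent $c$ and put $G\coloneqq A\setminus\{c\}$.

\begin{definition}[sort]
Each construction uses a finite list of sorts, with one proposition reserved for each. A sort also denotes the formula saying that its proposition is true and the other reserved propositions are false. Hence a world has at most one sort. In the models that we construct, a world makes only the proposition of its sort true, unless stated otherwise.
\end{definition}

The next four facts are classical.

\begin{proposition}[\cite{BM,DHK}]\label{ProPres}
Let the preconditions of $\cA$ use only propositions in $P$, and let $w$ and $v$ be $P$-bisimilar. Then $(w,x)$ exists iff $(v,x)$ exists, and in that case they are $P$-bisimilar.
\end{proposition}

\begin{proposition}[\cite{Moss}]\label{ProCan}
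For finite $P\subset\cP$ and $k\ge0$, one can compute a finite set of canonical formulas over $P$ of depth at most $k$ with the following properties. Every world satisfies one of them, and two worlds satisfying the same one agree on all formulas over $P$ of depth at most $k$.
\end{proposition}

\begin{proposition}[\cite{HM}]\label{ProFMP}
A formula true at all worlds of all finite S5 models is true at all worlds of all S5 models.
\end{proposition}

\begin{proposition}[\cite{ERS,SE,Li}]\label{ProDec}
It is decidable whether $\cA\equiv\cB$.
\end{proposition}

\section{Minimize the width of a plan under the action model equivalence}
\label{SecWidth}

In this section $A$ contains two distinct agents $a$ and $c$, and $\lozenge,\square$ stand for $\lozenge_a,\square_a$. Fix $N\ge3$ and put $m\coloneqq N-1$.

A domino system consists of a finite nonempty set $D$ and relations $\mathit{Hor},\mathit{Ver}\subset D^2$. A tiling is a map $T:\mathbb N^2\to D$ with $(T(p,l),T(p+1,l))\in\mathit{Hor}$ and $(T(p,l),T(p,l+1))\in\mathit{Ver}$ for all $p,l$. By Berger's theorem \cite{Berger}, the set of systems without a tiling is $\Sigma^0_1$-complete. By K\H{o}nig's lemma, such a system already fails to tile some finite square.

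Our action adds, beside each situation that $c$ considers possible, up to $m$ modified copies of it. A plan with smaller steps cannot add all $m$ copies at once, and its later steps cannot tell a copy from an original. It must therefore deal with the situations that look like copies before it deals with their sources. We arrange that this can be done in finitely many steps exactly when there is no tiling.

\begin{definition}\label{DefDomino}
Given a domino system, take the sorts $\rho$, $\srt s$, $\srt r_1,\dots,\srt r_m$ and $\srt f_d$ for $d\in D$. Put $\srt f\coloneqq\bigvee_d\srt f_d$ and, for $d\in D$ and $1\le i\le m$,
\begin{align*}
\mathit{cur}_d&\coloneqq\lozenge(\srt f_d\land\square\lnot\srt f),\\
\mathit{nxt}_d&\coloneqq\lozenge\bigl(\srt f_d\land\lozenge\srt f\land\square(\srt f\to\square\lnot\srt f)\bigr),\\
\mathit{ok}&\coloneqq\lozenge\srt s\land\bigvee_d\mathit{cur}_d\land\bigwedge_{(d,d')\notin\mathit{Ver}}\lnot(\mathit{cur}_d\land\mathit{nxt}_{d'})\land\bigwedge_{(d,d')\notin\mathit{Hor}}\lnot\bigl(\mathit{cur}_d\land\lozenge(\srt s\land\mathit{cur}_{d'})\bigr),\\
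\phi_i&\coloneqq(\srt f\to\lozenge\srt f)\land(\srt r_i\to\lozenge\srt r_i)\land\bigl((\rho\lor\srt s)\to\mathit{ok}\bigr),\\
\chi&\coloneqq\square_c\rho\land\bigwedge_{g\in G}\square_g\lnot\rho.
\end{align*}
Let $\cA'\coloneqq\Ann_G(\top,\phi_1,\dots,\phi_m)$ and $\cA\coloneqq{!\chi};\cA'$. A round is the public announcement of one of $\phi_1,\dots,\phi_m$. A Kripke model is tidy if $\chi$ holds at all its worlds.
\end{definition}

Note that $\cA$ is an $N$-event announcement to $G$ with $\delta(\cA)\le4$, and that $\cM|\chi$ is always tidy.

\begin{lemma}\label{LemMortal}
If there is no tiling, then there is an $L$ such that no world of sort $\rho$, in any Kripke model, survives $L$ successive rounds.
\end{lemma}
\begin{proof}
Let $\cM_0,\dots,\cM_L$ be obtained by successive rounds, and let $v_0\in\cM_L$ have sort $\rho$. A world of sort $\rho$ or $\srt s$ in $\cM_l$ satisfies $\mathit{ok}$ in $\cM_0,\dots,\cM_{l-1}$. By the conjunct $\lozenge\srt s$, there is therefore a path $v_0\to_av_1\to_a\dots\to_av_L$ in which $v_p\in\cM_{L-p}$ has sort $\srt s$ for $p\ge1$. If $p+l<L$, then $\cM_l,v_p\vDash\mathit{ok}$, and we choose $T(p,l)$ with $\cM_l,v_p\vDash\mathit{cur}_{T(p,l)}$.

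Let $p+l+1<L$. The last conjunct of $\mathit{ok}$ gives $(T(p,l),T(p+1,l))\in\mathit{Hor}$. Let $u$ witness $\mathit{cur}_{T(p,l+1)}$ at $v_p$ in $\cM_{l+1}$. A world satisfying $\srt f$ survives a round iff it satisfies $\lozenge\srt f$. Since $u$ survived and none of its $\srt f$-successors did, $u$ witnesses $\mathit{nxt}_{T(p,l+1)}$ at $v_p$ in $\cM_l$. Hence $(T(p,l),T(p,l+1))\in\mathit{Ver}$.

For $L=2n$ this tiles the $n\times n$ square, which is impossible for large $n$.
\end{proof}

\begin{lemma}\label{LemSplit}
If there is no tiling, then $\cA$ is equivalent to a plan consisting of $!\chi$ followed by two-event announcements to $G$.
\end{lemma}
\begin{proof}
Take $L$ from Lemma \ref{LemMortal}. The rank of a world of sort $\rho$ is the greatest number of successive rounds that it can survive. It is less than $L$. Put $\mathit{live}_0\coloneqq\top$ and $\mathit{live}_{k+1}\coloneqq\bigvee_i\langle!\phi_i\rangle\mathit{live}_k$. Then $\mathit{rk}_k\coloneqq\mathit{live}_k\land\lnot\mathit{live}_{k+1}$ says that the rank is $k$. The truth of $\phi_i$ and $\mathit{rk}_k$ at a world depends only on its $\{a\}$-component. If a world of sort $\rho$ satisfies $\phi_i$, then its rank is positive and drops when $\phi_i$ is publicly announced.

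List the action models
\[
\cB_{k,i}\coloneqq\Ann_G\bigl(\top,\ \phi_i\land(\rho\to\mathit{rk}_k)\bigr),\qquad1\le k<L,\quad1\le i\le m,
\]
in order of nondecreasing $k$. It suffices to show that this list and $\cA'$ have bisimilar results on every tidy model $\cM$.

The worlds produced by the list have the form $(v,e)$, where $v\in\cM$ and $e$ is a vector of bits indexed by the pairs $(k,i)$. Edges of agents in $G$ preserve $e$, and $c$-edges put no condition on $e$. The world $(v,\mathbf0)$ always exists, and at every stage its $\{a\}$-component is a copy of that of $v$. Let $e_{k,i}$ be the unit vector at $(k,i)$. It follows that
\begin{equation}\label{EqUnit}
(v,e_{k,i})\text{ exists}\iff\cM,v\vDash\phi_i\land(\rho\to\mathit{rk}_k).
\end{equation}
Suppose that $v$ has sort $\rho$ and receives its first bit $1$ at step $(k,i)$. No $a$-edge of $\cM$ leads to a world of sort $\rho$. So the $\{a\}$-component of the new world is a copy of that of $v$ in $\cM|\phi_i$, and its rank is less than $k$. Appending bits $0$ does not change this component. Hence no later step can append a second $1$. Thus over a world $v$ of sort $\rho$ and rank $k$ there lie exactly $(v,\mathbf0)$ and the worlds $(v,e_{k,i})$ with $\cM,v\vDash\phi_i$.

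Relate $(v,\mathbf0)$ to the world $(v,0)$ of $\cM\otimes\cA'$, and relate each existing $(v,e_{k,i})$ to $(v,i)$. All $c$-edges of $\cM$ lead to worlds of sort $\rho$, so the preceding paragraph gives Zig and Zag for $c$. All other edges lead to worlds not of sort $\rho$. There \eqref{EqUnit} reduces to $\phi_i$, which gives Zig and Zag for $G$. The relation is therefore a bisimulation, and it matches the actual worlds.
\end{proof}

For the converse we need a lemma on finite relations. We compose relations from left to right, and write $R(X)$ for the set of $R$-successors of $X$.

\begin{lemma}\label{LemRel}
Let $R$ be a reflexive and antisymmetric relation on a finite set $U$, and let $n\ge1$. Let $U_0,\dots,U_{n+1}\subset U$ be nonempty and pairwise disjoint. Suppose that for all $l\le n$ and $X\in U_l$, the set $R(X)\setminus\{X\}$ consists of $m$ elements of $U_{l+1}$. Then $R$ is not a product $R_1\cdots R_n$ of relations on $U$ with $|R_j(X)|\le m$ for all $j$ and $X$.
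\end{lemma}
\begin{proof}
Suppose that it is. For each $X\in U$ choose a path
\[
X=\sigma_0(X)\mathrel{R_1}\sigma_1(X)\mathrel{R_2}\cdots\mathrel{R_n}\sigma_n(X)=X.
\]
If $\sigma_j(X)=\sigma_j(Y)$, then $X\mathrel RY$ and $Y\mathrel RX$, so $X=Y$. Since $U$ is finite, each $\sigma_j$ is a permutation. Define $X\mathrel{S_j}Y$ iff $\sigma_{j-1}(X)\mathrel{R_j}\sigma_j(Y)$. Then $R=S_1\cdots S_n$, each $S_j$ is reflexive, and $|S_j(X)|\le m$. By reflexivity, $S_j\subset R$ and $S_jS_{j'}\subset R$ for $j<j'$.

For $X\in U_l$ with $l\le n$, the set $J(X)\coloneqq\{j\mid S_j(X)\ne\{X\}\}$ is nonempty. Let $l<n$, $X\in U_l$ and $j\coloneqq\min J(X)$. Every $Y\in S_j(X)\setminus\{X\}$ lies in $U_{l+1}$ and has $\max J(Y)\le j$, because otherwise $R(X)$ would meet $U_{l+2}$. If $J(X)=\{j\}$, it follows that $R(X)=S_j(X)$. This is impossible since $|R(X)|=m+1$. So $j<\max J(X)$, and there is $Y\in U_{l+1}$ with $\max J(Y)<\max J(X)$.

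Starting in $U_0$ and repeating this $n$ times gives $n+1$ distinct numbers in $\{1,\dots,n\}$, a contradiction.
\end{proof}

\begin{lemma}\label{LemPrime}
If there is a tiling, then every plan equivalent to $\cA$ over all Kripke models has width at least $N$.
\end{lemma}
\begin{proof}
Let $T$ be a tiling, and suppose that $\cA\equiv\cB_1;\dots;\cB_n$ with all $|\cB_j|\le m$. Let $P$ be the finite set of propositions occurring in these action models. Put $L\coloneqq n+1$.

\emph{A tree that survives $L$ rounds.} Take an $a$-path $v_0,\dots,v_L$, where $v_0$ has sort $\rho$ and the others have sort $\srt s$. For $0\le p,t\le L$, attach below $v_p$ an $a$-path of $t+1$ worlds of sort $\srt f_{T(p,t)}$. For each $i$, attach below $v_0$ an $a$-path of $L$ worlds of sort $\srt r_i$. Call this tree $X^*$.

By induction on $l\le L$, after any $l$ rounds the part reachable from $v_0$ is as follows. The main path is $v_0,\dots,v_{L-l}$. Each $\srt f$-path has lost its last $l$ worlds, or has vanished. The $\srt r_i$-path has lost one world for each announcement of $\phi_i$. Indeed, for $l<L$ in this model, $v_p$ satisfies $\mathit{cur}_d$ exactly for $d=T(p,l)$ and $\mathit{nxt}_d$ exactly for $d=T(p,l+1)$. So $\mathit{ok}$ holds on the main path except at its last world, which gives the induction step.

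\emph{The relation $R$.} Consider the finite pointed models that have only $a$-edges, are generated by their point, have no path longer than the height of $X^*$, and in which the point is the only world of sort $\rho$. Let $U$ be the set of their $P$-bisimilarity classes. It is finite because the height is bounded. Executing an event at the point, when this is possible, and taking the generated submodel gives a model of the same kind. By Proposition \ref{ProPres}, each event $e$ of each $\cB_j$ thus defines a partial map $X\mapsto X\cdot e$ on $U$. So does each round. Put
\[
R(X)\coloneqq\{X\}\cup\{\,X|\phi_i\ :\ 1\le i\le m,\ X\vDash\phi_i\,\}.
\]
If $X|\phi_i\ne X$, then the round removes a world from a smallest representative of $X$. So the least size of a representative drops, and $R$ is antisymmetric.

Let $U_l$ consist of the classes obtained from $X^*$ by $l$ rounds, for $l\le n+1$. Such a class determines the lengths of the $\srt r_i$-paths, and hence how often each $\phi_i$ was announced. So the sets $U_l$ satisfy the hypotheses of Lemma \ref{LemRel}.

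\emph{A factorization of $R$.} Let $\cM$ be the disjoint union of one representative of each $X\in U$, with point $x_X$, and a new world $w$. The world $w$ is the only actual world, and its only edges are $w\to_cx_X$ for $X\in U$. Choose distinct propositions $t_X\notin P$, and make $t_X$ true exactly at $x_X$. The model $\cM$ is tidy. Hence $\cM\otimes\cA$ has one actual world, and the $P$-bisimilarity classes of its $c$-successors satisfying $t_X$ form the set $R(X)$.

This world is bisimilar to some $(w,e_1,\dots,e_n)$ in $\cM\otimes\cB_1\otimes\dots\otimes\cB_n$. The $c$-successors of the latter that satisfy $t_X$ are the existing worlds $(x_X,e_1',\dots,e_n')$ with $e_j\to_ce_j'$ for all $j$. Such a world exists iff $X\cdot e_1'\cdots e_n'$ is defined, and this is then its class. Therefore $R=R_1\cdots R_n$, where
\[
R_j(X)\coloneqq\{\,X\cdot e'\ :\ e_j\to_ce'\text{ in }\cB_j,\ X\cdot e'\text{ is defined}\,\}.
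\]
Since $|R_j(X)|\le|\cB_j|\le m$, this contradicts Lemma \ref{LemRel}.
\end{proof}

\begin{theorem}\label{ThmWidth}
Let $|A|\ge2$ and $N\ge3$. From a domino system one can compute an $N$-event announcement $\cA$ with $\delta(\cA)\le4$ such that, over the class of all Kripke models:
\begin{enumerate}
\item if there is no tiling, then $\cA$ is equivalent to a plan of announcements of width at most $2$;
\item if there is a tiling, then every plan equivalent to $\cA$, with arbitrary action models as steps, has width at least $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Combine Definition \ref{DefDomino} with Lemmas \ref{LemSplit} and \ref{LemPrime}.
\end{proof}

\section{An announcement that hides one bit}
\label{SecHide}

In this section and the next, $A$ contains three distinct agents $a,b,c$. In the Kripke models that we construct, every further agent has the same relation as $b$.

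From a Turing machine we construct a two-event announcement $\cB$ to $G$ and a formula $\phi$. On the intended inputs, $\cB$ turns a $G$-component into two copies showing consecutive stages $X_t,X_{t+1}$ of the computation. The bit to be hidden is the parity of $t$. A run that is infinite in both directions can be cut into consecutive pairs in two ways, and then the result does not reveal the bit. If the machine halts, the bit can be recovered. In Section \ref{SecSize} we need the two copies to differ in exactly one world, so we first slow the machine down.

Let $\TM$ be a deterministic Turing machine with cells $0,1,2,\dots$ whose head moves at every step. A configuration is an infinite word of tape letters, except that the scanned cell holds a head letter, which is a pair of a state and a tape letter. A step applies a rule $\tau=(\sigma_1\sigma_2\to\sigma_1'\sigma_2')$ to two adjacent cells. Here $\sigma_1\ne\sigma_1'$, since the head passes from one of the cells to the other. We assume that $\TM$ has a run $(C_n)$ with the following properties.
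\begin{enumerate}
\item The index $n$ ranges over all integers if $\TM$ does not halt, and over all integers $n\le h$ if $\TM$ enters its halting state at time $h\ge0$.
\item $C_0=\#\,\iota\,\flat\,\flat\cdots$, where $\iota$ is a head letter and $\flat$ is the blank.
\item Cell $0$ is never scanned, and it is the only cell that ever holds $\#$.
\item In each $C_n$ the cells holding $\flat$ form a final segment of the tape.
\end{enumerate}
Halting remains $\Sigma_1^0$-complete for such machines. To see this, take a machine that starts on an empty tape to the right of an end marker $\triangleright$ in cell $1$, never moves left of the marker, and never writes $\flat$. Add a new letter $\ast$ and a new state $\mathit{in}$. In this state, on $\ast$ the machine writes $\flat$ and moves left, and on $\triangleright$ it moves right into its original initial state. Take $\iota=(\mathit{in},\triangleright)$ and $C_{-n}=\#\,{\triangleright}\,{\ast}^{n-1}(\mathit{in},\ast)\,\flat\,\flat\cdots$ for $n\ge1$.

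\begin{definition}[slow run]\label{DefSlow}
Let $\Lambda$ be the finite set of all tape letters, head letters and rules. For a rule $\tau=(\sigma_1\sigma_2\to\sigma_1'\sigma_2')$, define pairs of subsets of $\Lambda$ by
\begin{gather*}
\pi_0^\tau=(\{\sigma_1\},\{\sigma_2\}),\quad\pi_1^\tau=(\{\tau,\sigma_1\},\{\sigma_2\}),\quad\pi_2^\tau=(\{\tau\},\{\sigma_2\}),\quad\pi_3^\tau=(\{\tau\},\emptyset),\\
\pi_4^\tau=(\{\tau,\sigma_1'\},\emptyset),\quad\pi_5^\tau=(\{\tau,\sigma_1'\},\{\sigma_2'\}),\quad\pi_6^\tau=(\{\sigma_1'\},\{\sigma_2'\}).
\end{gather*}
Define $X_t:\mathbb N\to2^\Lambda$ as follows. Put $X_{6n}(i)\coloneqq\{C_n(i)\}$. If the step from $C_n$ applies $\tau$ to the cells $p,p+1$ and $1\le j\le5$, then $X_{6n+j}$ is $X_{6n}$ with $\pi_j^\tau$ in these cells. Put $U_t(i)\coloneqq X_t(i)\cup X_{t+1}(i)$. For $X:\mathbb N\to2^\Lambda$, write $X[i]\coloneqq(X(i-1),X(i),X(i+1))$, where $X(-1)\coloneqq\emptyset$.
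\end{definition}

Thus $X_{t+1}$ arises from $X_t$ by inserting or deleting one element in one cell.

\begin{lemma}\label{LemLocal}
From $\TM$ one can compute maps $F,\Delta_{\mu,x}:(2^\Lambda)^3\to2^\Lambda$ and sets $\Pi_\mu\subset(2^\Lambda)^3$, for $\mu,x\in\{0,1\}$, such that the following hold whenever the stages involved are defined.
\begin{enumerate}
\item\label{ItF} $X_{t+1}(i)=F(X_t[i])$ for $i\ge1$.
\item\label{ItPi} $X_t[i]\in\Pi_\mu$ for some $i\ge1$ iff $\mu=t\bmod2$. If $\TM$ halts at time $h$ and $0\le t\le6h$, one can take $i\le h+1$.
\item\label{ItDelta} $X_{t+x}(i)=\Delta_{\mu,x}(U_t[i])$ for $i\ge0$ and $\mu=t\bmod2$.
\item\label{ItBlank} If $X_t(i)=\{\flat\}$, then $X_t(i+1)=\{\flat\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A pair $\pi_j^\tau$ with $j\le5$ determines $j$ and $\tau$. Write $t=6n+j$ with $0\le j\le5$, and let $p,p+1$ be the cells rewritten in the step from $C_n$, if there is one. If $j=0$, no cell of $X_t$ contains a rule, and a pair of the form $\pi_0^\tau$ occurs only at $p,p+1$. If $j\ge1$, then $p$ is the only cell containing a rule, and head letters occur only in the cells $p,p+1$. We define the required objects on a triple $(S,S',S'')$.
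\begin{enumerate}
\item If $(S,S')=\pi_k^\tau$ with $1\le k\le5$, let $F$ return the right entry of $\pi_{k+1}^\tau$. Otherwise, if $(S',S'')=\pi_k^\tau$ with $0\le k\le5$, let it return the left entry of $\pi_{k+1}^\tau$. Otherwise let it return $S'$. On $X_t[i]$, the first clause is used exactly when $j\ge1$ and $i=p+1$, and the second exactly when $i=p$. This gives the claim.

\item Put the triple in $\Pi_{k\bmod2}$ if $(S',S'')=\pi_k^\tau$ with $1\le k\le5$. Also put it in $\Pi_0$ if $S'$ consists of one head letter and $S$ contains no rule. If $j\ge1$, only the first clause applies in $X_t$, at $i=p$ and with $k=j$. If $j=0$, only the second applies, at the head. For $n\ge0$ the head of $C_n$ is in a cell $\le n+1$, which gives the bound.

\item The entrywise unions $\pi_k^\tau\cup\pi_{k+1}^\tau$ are $\pi_1^\tau,\pi_2^\tau,\pi_5^\tau$ for $k=0,2,4$, and $\pi_1^\tau,\pi_4^\tau,\pi_5^\tau$ for $k=1,3,5$. So the union and the parity of $k$ determine $k$ and $\tau$. If $(S,S')$ is such a union with $k\bmod2=\mu$, let $\Delta_{\mu,x}$ return the right entry of $\pi_{k+x}^\tau$. If $(S',S'')$ is, let it return the left entry. Otherwise let it return $S'$. This is correct because $p$ is the only cell of $U_t$ containing a rule.

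\item For $j=0$ this is an assumption on $\TM$. For $j\ge1$, the hypothesis forces $i\ge p+1$. Then $C_n(i)=\flat$ or $C_{n+1}(i)=\flat$, and cell $i+1$ is not changed by this step. \qedhere
\end{enumerate}
\end{proof}

\begin{definition}[legal pair]
Let $Y_x=(S_x,S_x',S_x'')\in(2^\Lambda)^3$ for $x=0,1$. The pair $(Y_0,Y_1)$ is $\mu$-legal if:
\begin{description}
\item[L1] $S_1'=F(Y_0)$, and $S_0=\{\#\}$ implies $S_1=\{\#\}$;
\item[L2] $Y_1\notin\Pi_\mu$;
\item[L3] for $x=0,1$, $S_x'=\{\flat\}$ implies $S_x''=\{\flat\}$;
\item[L4] $S_0'$ contains no head letter with the halting state.
\end{description}
\end{definition}

If $\TM$ does not halt, then by Lemma \ref{LemLocal} the pair $(X_t[i],X_{t+1}[i])$ is $(t\bmod2)$-legal for all $t\in\mathbb Z$ and $i\ge1$.

\begin{definition}[the announcement $\cB$]\label{DefB}
Take the sorts $\srt{root}$, $\srt{bit}$, $\srt{aux}$, $\srt u$, $\srt g_1$, $\srt g_2$, the position sorts $\srt s_0,\srt s_1$, and the marker sorts $\srt m_{\lambda,j}$ for $\lambda\in\Lambda$ and $j\in\{0,1\}$. Put $a_0\coloneqq a$, $a_1\coloneqq b$ and $\lozenge_j\coloneqq\lozenge_{a_j}$. Let
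\[
\mathit{mode}_1\coloneqq\lozenge_c(\srt{bit}\land\square_a\lnot\srt{aux}),\qquad\mathit{mode}_0\coloneqq\lnot\mathit{mode}_1.
\]
A world has mode $\mu$ if it satisfies $\mathit{mode}_\mu$. A world $v'$ follows $v$ if, for some $j$, $v$ has sort $\srt s_j$, $v'$ has sort $\srt s_{1-j}$, and $v\to_{a_j}v'$.

For $x\in\{0,1\}$, define the formula $\beta_x$ by cases on the sort of the current world.
\begin{enumerate}
\item At sort $\srt m_{\lambda,j}$, it says that $\lambda\in\Delta_{\mu,x}(S,S',S'')$. Here $\mu$ is the current mode, and $S,S',S''$ are the sets of those $\lambda'$ for which the following formulas hold, respectively:
\[
\lozenge_j(\srt s_j\land\lozenge_{1-j}\srt m_{\lambda',1-j}),\qquad\lozenge_j\srt m_{\lambda',j},\qquad\lozenge_j(\srt s_{1-j}\land\lozenge_{1-j}\srt m_{\lambda',1-j}).
\]
\item For $v$ of sort $\srt s_j$, let $\mathit{lab}_x(v)$ be the set of $\lambda$ such that $\lozenge_j(\srt m_{\lambda,j}\land\beta_x)$ holds at $v$. This uses only Case 1. Let $\mathit{good}_j$ say of $v$ that every world following $v$ has the same mode $\mu$ as $v$, and that whenever $v'$ follows $v$ and $v''$ follows $v'$, the triples $Y_x=(\mathit{lab}_x(v),\mathit{lab}_x(v'),\mathit{lab}_x(v''))$ form a $\mu$-legal pair. At sort $\srt s_j$, both $\beta_0$ and $\beta_1$ are
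\[
\mathit{good}_j\land\bigl(\mathit{mode}_j\to\lozenge_j(\srt s_{1-j}\land\mathit{good}_{1-j})\bigr).
\]
\item At sort $\srt{root}$, both are $\bigwedge_\mu(\mathit{mode}_\mu\to\square_c\mathit{mode}_\mu)$.
\item At sort $\srt{aux}$, $\beta_0$ is $\top$ and $\beta_1$ is $\bot$.
\item At sort $\srt u$, $\beta_0$ is $\top$ and $\beta_1$ is $\lozenge_c\srt g_1$.
\item At all other worlds, both are $\top$.
\end{enumerate}
Let $\cB\coloneqq\Ann_G(\beta_0,\beta_1)$.
\end{definition}

Since $\Lambda$ is finite, these conditions are formulas of $\cL$, computable from $\TM$. Case 1 has depth $2$, statements about labels have depth $3$, and $\mathit{good}_j$ has depth $5$. So $\delta(\cB)\le6$. The sorts $\srt u,\srt g_1,\srt g_2$ play no role until Section \ref{SecSize}. Labels are visible after the update: if $v$ has sort $\srt s_j$ and $(v,x)$ exists, then
\begin{equation}\label{EqLab}
\mathit{lab}_x(v)=\{\lambda\mid\cM\otimes\cB,(v,x)\vDash\lozenge_j\srt m_{\lambda,j}\}.
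\end{equation}

\begin{definition}[track, the formula $\phi$]\label{DefPhi}
A track of length $n\ge1$ from a world $(w,x')$ of $\cM\otimes\cB$ is a sequence of worlds $(v_0,x),\dots,(v_{n-1},x)$ of $\cM\otimes\cB$ such that $w\to_cv_0$, $v_0$ has sort $\srt s_0$, and each $v_{i+1}$ follows $v_i$. It spells the word $\mathit{lab}_x(v_0)\cdots\mathit{lab}_x(v_{n-1})$. By \eqref{EqLab}, the existence of a track spelling a given word of length $n$ is expressed in $\cM\otimes\cB$ by a formula of depth $n+1$. Let $\theta$ be this formula for the word $\{\#\}\{\iota\}\{\flat\}$, and put
\[
\phi\coloneqq\srt{root}\land\mathit{mode}_0\land\langle\cB,0\rangle\theta.
\]
\end{definition}

Note that $\delta(\phi)\le10$, and that the tracks from $(w,x')$ do not depend on $x'$.

\begin{lemma}\label{LemRecover}
If $\TM$ halts, then there is $\psi\in\cL$ such that $\langle\cB,x\rangle\psi\leftrightarrow(\beta_x\land\phi)$ is valid on all Kripke models for $x=0,1$.
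\end{lemma}
\begin{proof}
Let $h$ be the halting time, $\ell\coloneqq7h+3$, and $P$ the set of reserved propositions. Let $\psi$ be the disjunction of those canonical formulas for $P$ and $\ell+1$ that hold at some world $(w,x)$ of some $\cM\otimes\cB$ with $\cM,w\vDash\phi$. The implication from right to left is immediate.

Suppose that the other implication fails. Then there are models $\cN_\mu$ and worlds $(w_\mu,x_\mu)$ of $\cN_\mu\otimes\cB$, for $\mu=0,1$, that agree on all formulas over $P$ of depth at most $\ell+1$, while $\phi$ holds at $w_0$ and fails at $w_1$. Both $w_0$ and $w_1$ have sort $\srt{root}$, where $\beta_0$ and $\beta_1$ coincide. So $\langle\cB,0\rangle\theta$ holds at $w_1$ as well, and $w_1$ must have mode $1$. Thus $w_\mu$ has mode $\mu$.

Call a track from $(w_\mu,x_\mu)$ a $\mu$-track. A word of length at most $\ell$ is spelled by a $0$-track iff it is spelled by a $1$-track, and we then simply call it spelled. Let $(v_0,x),\dots,(v_{n-1},x)$ be a $\mu$-track. Cases 2 and 3 of Definition \ref{DefB} give three facts. Every $v_i$ has mode $\mu$. Replacing $x$ by $1-x$ gives another $\mu$-track. For $1\le i\le n-2$, the $0$-labels and the $1$-labels of $v_{i-1},v_i,v_{i+1}$ form a $\mu$-legal pair.

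Every spelled word of length $n<\ell$ extends to a spelled word of length $n+1$. To see this, spell it by a $\mu$-track with $\mu=(n-1)\bmod2$. The world $v_{n-1}$ has sort $\srt s_\mu$ and mode $\mu$. By Case 2, it is followed by a world $v_n$ satisfying $\mathit{good}_{1-\mu}$. This world has sort $\srt s_{1-\mu}$ and mode $\mu$, so the implication in its precondition is vacuous. Hence $(v_n,x)$ exists and extends the track.

Since $\theta$ holds, some word of length $\ell$ beginning with $\{\#\}\{\iota\}\{\flat\}$ is therefore spelled. By L3 it is a prefix of $X_0$. Now suppose that $0\le t\le6h$ and that the prefix of $X_t$ of length $\ell-t$ is spelled. Spell it by a $\mu$-track with $\mu=t\bmod2$, and let $x$ be the event of this track. Since $\ell-t\ge h+3$, the legality conditions apply at all positions $1,\dots,h+1$. By Lemma \ref{LemLocal}(\ref{ItPi}) and L2, we have $x=0$. If $t<6h$, then by L1 and Lemma \ref{LemLocal}(\ref{ItF}), the track with event $1$ spells, after dropping its last world, the prefix of $X_{t+1}$ of length $\ell-t-1$.

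By induction we reach $t=6h$. The track then has event $0$ and shows the halting state at a position between $1$ and $h+1$. This contradicts L4.
\end{proof}

\begin{definition}[the models $\cM_0,\cM_1$]\label{DefModels}
For $X:\mathbb N\to2^\Lambda$, the tape $\cT(X)$ has worlds $v_i$ of sort $\srt s_{i\bmod2}$ for $i\in\mathbb N$, and worlds $z_{i,\lambda}$ of sort $\srt m_{\lambda,\,i\bmod2}$ for $\lambda\in X(i)$. Each set $\{v_i,v_{i+1}\}\cup\{z_{i,\lambda}\mid\lambda\in X(i)\}$ is an equivalence class of the agent $a_{i\bmod2}$. All other classes of $a$ and $b$ are singletons.

Suppose that $\TM$ does not halt. For $\mu\in\{0,1\}$, let $\cM_\mu$ be the countable S5 model in which $\to_c$ is universal and whose $G$-components are:
\begin{enumerate}
\item the tapes $\cT(U_t)$ for all $t\in\mathbb Z$ with $t\bmod2=\mu$;
\item a single world of sort $\srt{root}$;
\item a single world $o$ with empty valuation, which is the only actual world;
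\item a pair of worlds of sorts $\srt{bit}$ and $\srt{aux}$, forming one $a$-class and two $b$-classes;
\item if $\mu=1$, a further single world of sort $\srt{bit}$.
\end{enumerate}
\end{definition}

We say that two models have the same $G$-components if each $G$-component of either one is isomorphic to a $G$-component of the other.

\begin{lemma}\label{LemModels}
Suppose that $\TM$ does not halt.
\begin{enumerate}
\item\label{ItOne} On a $G$-component of $\cM_\mu$ with one world, both $\beta_0$ and $\beta_1$ hold. Every other $G$-component $K$ has a world $z$ such that the extensions of $\beta_0,\beta_1$ in $K$ are $K$ and $K\setminus\{z\}$ in some order, and $K\setminus\{z\}$ is connected by edges of $G$.
\item\label{ItSame} $\cM_0\otimes\cB$ and $\cM_1\otimes\cB$ have the same $G$-components.
\item\label{ItPhi} $\phi$ holds at the $\srt{root}$ world of $\cM_0$ and nowhere in $\cM_1$.
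\end{enumerate}
\end{lemma}
\begin{proof}
All worlds of $\cM_\mu$ have mode $\mu$. At $z_{i,\lambda}$ in $\cT(U_t)$, the triple in Case 1 of Definition \ref{DefB} is $U_t[i]$. By Lemma \ref{LemLocal}(\ref{ItDelta}), $\beta_x$ holds there iff $\lambda\in X_{t+x}(i)$. Thus $\mathit{lab}_x(v_i)=X_{t+x}(i)$. The only world following $v_i$ is $v_{i+1}$, and all the pairs $(X_t[i],X_{t+1}[i])$ with $i\ge1$ are $\mu$-legal. So every $v_i$ satisfies $\beta_0$ and $\beta_1$. The two copies of $\cT(U_t)$ are therefore $\cT(X_t)$ and $\cT(X_{t+1})$, and they differ in one marker. For the pair, take $z$ to be the $\srt{aux}$ world. The components with one world are immediate. This proves (\ref{ItOne}).

For either $\mu$, the $G$-components of $\cM_\mu\otimes\cB$ are, up to repetition, the tapes $\cT(X_t)$ for all $t\in\mathbb Z$, the $\srt{root}$ world, the world $o$, the pair, and a single $\srt{bit}$ world. This proves (\ref{ItSame}). Since $\cT(X_0)$ is among them, $\theta$ holds everywhere after the update, which gives (\ref{ItPhi}).
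\end{proof}

\section{Minimize the size of a plan under the action model equivalence}
\label{SecSize}

We now combine $\cB$ with a simultaneous announcement to $c$ that depends on $\phi$. If $\phi$ can be recovered, the two announcements can be made one after the other. The main task is to exclude all other factorizations, with arbitrary frames and preconditions, when it cannot.

\begin{definition}\label{DefAq}
For $q\in\{2,3\}$, the action model $\cA_q$ has the events $(x,y)$ with $x\in\{0,1\}$ and $0\le y<q$, and the single actual event $(0,0)$. Agents in $G$ relate two events iff they have the same $x$. The agent $c$ relates them iff they have the same $y$. The preconditions are
\[
\Pre(x,0)\coloneqq\beta_x,\qquad\Pre(x,y)\coloneqq\beta_x\land\lnot\srt g_y\land\lnot\phi\quad(y\ge1).
\]
\end{definition}

The next lemma marks worlds with unused propositions, a device also used in \cite{SE}.

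\begin{lemma}\label{LemFibre}
Let $\cA\eqS\cD$ and let $\cM$ be a countable S5 model. Then there is a bisimulation $Z$ between $\cM\otimes\cA$ and $\cM\otimes\cD$ that relates each actual world on either side to an actual world on the other, and relates only worlds lying over the same world of $\cM$. In particular, for $H\subset A$, the $H$-components of related worlds have the same projection to $\cM$.
\end{lemma}
\begin{proof}
For every $\xi\in\cL$, the formula
\begin{equation}\label{EqValid}
\bigvee_{x\in E_0^\cA}\langle\cA,x\rangle\xi\ \leftrightarrow\bigvee_{d\in E_0^\cD}\langle\cD,d\rangle\xi
\end{equation}
is valid on finite S5 models, and so on all S5 models by Proposition \ref{ProFMP}. Choose distinct propositions $t_v$, for $v\in\cM$, that occur in no precondition. Change the valuation so that $t_v$ holds exactly at $v$. This changes neither the worlds nor the edges of the two updates. Let $Z$ relate two worlds if they now satisfy the same formulas. Related worlds lie over the same world of $\cM$.

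Suppose that $(v,x)\mathrel Z(v,d)$ and $(v,x)\to_i(v',x')$. The world $(v,d)$ has finitely many $i$-successors over $v'$. If none is related to $(v',x')$, there is a formula $\xi$ true at $(v',x')$ and false at all of them. Then $\lozenge_i(t_{v'}\land\xi)$ separates $(v,x)$ from $(v,d)$, a contradiction. This proves Zig, and Zag is symmetric. In the same way, if an actual world over $w$ were related to none of the finitely many actual worlds over $w$ on the other side, then \eqref{EqValid} would fail at $w$.

Since related worlds lie over the same world, $Z$ is also a bisimulation for the original valuation.
\end{proof}

\begin{lemma}\label{LemFrame}
If $\cA_q\eqS\cD$, then $|\cD|\ge2q$. If moreover $\cD=\cB';\cC'$, where the factors have $2$ and $q$ events in some order, then one factor has two events and a $G$-frame, and the other has a $\{c\}$-frame.
\end{lemma}
\begin{proof}
Let $\cM$ have one world of each of the sorts $\srt u,\srt{aux},\srt g_1,\dots,\srt g_{q-1}$, with all relations universal. Let the world $u$ of sort $\srt u$ be actual. All $2q$ worlds $(u,x,y)$ exist in $\cM\otimes\cA_q$ and are reachable from the actual one. They are pairwise non-bisimilar, because $(u,x,y)$ satisfies $\lozenge_a\srt{aux}$ iff $x=0$, and for $1\le y'<q$ it satisfies $\square_c\lnot\srt g_{y'}$ iff $y=y'$. By Lemma \ref{LemFibre}, they are related to $2q$ distinct worlds over $u$ in $\cM\otimes\cD$. So $|\cD|\ge2q$.

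If $|\cD|=2q$, then $Z$ restricts over $u$ to a bijection between the events of $\cA_q$ and those of $\cD$. Since $u\to_iu$ for all $i$, Zig and Zag make this bijection an isomorphism of frames.

Now let $\cD=\cB';\cC'$ as in the statement. A product of two relations on nonempty sets is an equivalence relation only if both are, and its classes are then the products of their classes. For each agent, the classes in $\cA_q$ all have the same size. So the same holds in each factor. Since $2$ and $q$ are prime, each relation of each factor is the identity or universal. In $\cA_q$, the agents of $G$ share one relation with classes of size $q$, the classes of $c$ have size $2$, and the two relations intersect in the identity. Hence the agents of $G$ are universal exactly on a factor with $q$ events, and $c$ is universal exactly on the other factor.
\end{proof}

A first factor might try to keep extra worlds and leave their removal to the second factor. The next lemma shows that this is impossible when two copies differ in only one world.

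\begin{lemma}\label{LemForce}
Let $\cB'$ have an $H$-frame, and let the relations of $\cC'$ be universal for the agents in $H$. Let $K$ be an $H$-component of an S5 model $\cM$, and let $z\in K$. Suppose that in $\cM\otimes\cB'\otimes\cC'$ the $H$-component of $(v,e,d)$ projects onto $K$, and that of $(v',e',d')$ projects onto $K\setminus\{z\}$. Then the extensions of $\Pre^{\cB'}(e)$ and $\Pre^{\cB'}(e')$ in $K$ are $K$ and $K\setminus\{z\}$, respectively.
\end{lemma}
\begin{proof}
The event of $\cB'$ is constant on an $H$-component. So $\Pre^{\cB'}(e)$ holds throughout $K$, and $\Pre^{\cB'}(e')$ holds throughout $K\setminus\{z\}$. Suppose that the latter also holds at $z$. Exchange $(w,e)$ and $(w,e')$ for all $w\in K$, and fix all other worlds. This is an automorphism of $\cM\otimes\cB'$, because edges of $H$ neither enter nor leave $K$, and the other edges put no condition on the event.

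Some world $(z,e,d_1)$ exists. By the automorphism, $(z,e',d_1)$ exists too. Since $K$ is connected and $K\setminus\{z\}$ is nonempty, an edge of some agent in $H$ joins a world $z'\in K\setminus\{z\}$ to $z$. The second component contains a world $(z',e',d_2)$. That agent's relation in $\cC'$ is universal, so the component also contains $(z,e',d_1)$. This contradicts its projection.
\end{proof}

\begin{lemma}\label{LemOrder}
If $\cB'$ has a $\{c\}$-frame and $\cC'$ has a $G$-frame, then $\cA_q\not\eqS\cB';\cC'$.
\end{lemma}
\begin{proof}
Let $\cM$ have worlds $u,u'$ of sort $\srt u$ and $g$ of sort $\srt g_1$. The relations of $G$ are universal, the $c$-classes are $\{u,g\}$ and $\{u'\}$, and $u$ is actual. Then $\beta_0$ holds everywhere, $\beta_1$ fails exactly at $u'$, and $\phi$ holds nowhere. Suppose that the equivalence holds, and take $Z$ from Lemma \ref{LemFibre}.

In $\cM\otimes\cA_q$, the worlds $(u,1,1)$ and $(u',0,0)$ are reachable from the actual world $(u,0,0)$. So $(u,1,1)\mathrel Z(u,e',d')$ for some $e',d'$, and some world $(u',e'')$ exists in $\cM\otimes\cB'$. The $\{c\}$-components of $(u,0,0)$ and $(u,1,1)$ project onto $\{u,g\}$ and $\{u\}$. By Lemma \ref{LemForce}, $\Pre^{\cB'}(e')$ fails at $g$.

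It follows that $(u,e')$ and $(u',e'')$ are bisimilar in $\cM\otimes\cB'$. Indeed, they have the same valuation, each is its own only $c$-successor, and the relations of $G$ are universal. Hence $(u',e'',d')$ exists, and it is an $a$-successor of $(u,e',d')$. But $(u,1,1)$ has no $a$-successor over $u'$, because $\beta_1$ fails at $u'$. This contradicts Zag.
\end{proof}

\begin{lemma}\label{LemNoCompletion}
Suppose that $\TM$ does not halt. Let $\cB'$ have a $G$-frame, and let $\cM_\mu\otimes\cB'$ and $\cM_\mu\otimes\cB$ have the same $G$-components for $\mu=0,1$. Then $\cA_q\not\eqS\cB';\cC'$ for every action model $\cC'$.
\end{lemma}
\begin{proof}
By Lemma \ref{LemModels}(\ref{ItSame}), the S5 models $\cM_0\otimes\cB'$ and $\cM_1\otimes\cB'$ have the same $G$-components. In both, $\to_c$ is universal. So relating the worlds that correspond under some isomorphism of $G$-components gives a bisimulation. It relates all worlds over $o$ in the first model to all worlds over $o$ in the second.

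Suppose that the equivalence holds. The only actual world of $\cM_\mu\otimes\cA_q$ is $(o,0,0)$. By Lemma \ref{LemFibre}, $\cM_\mu\otimes\cB'\otimes\cC'$ has an actual world $(o,e_\mu,d_\mu)$, and all its actual worlds are bisimilar to that of $\cM_\mu\otimes\cA_q$. By Proposition \ref{ProPres}, $(o,e_1,d_0)$ exists in $\cM_1\otimes\cB'\otimes\cC'$ and is bisimilar to $(o,e_0,d_0)$. It is also actual. Therefore the actual worlds of $\cM_0\otimes\cA_q$ and $\cM_1\otimes\cA_q$ are bisimilar. But by Lemma \ref{LemModels}(\ref{ItPhi}), the formula $\lozenge_a\square_c\lnot\srt{root}$ holds at the first and fails at the second.
\end{proof}

\begin{theorem}\label{ThmSize}
Let $|A|\ge3$ and $q\in\{2,3\}$. From a machine $\TM$ as in Section \ref{SecHide}, one can compute a two-event announcement $\cB$ and a $2q$-event action model $\cA_q$, with equivalence relations, one actual event and $\delta(\cA_q)\le10$, such that:
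\begin{enumerate}
\item\label{ItYes} if $\TM$ halts, then $\cA_q\equiv\cB;\cC$ for some $q$-event announcement $\cC$;
\item\label{ItDiv} if $\TM$ does not halt, then no action model $\cC$ satisfies $\cA_q\eqS\cB;\cC$;
\item\label{ItNo} if $\TM$ does not halt, then no plan with at least two steps and size at most $q+2$ is equivalent to $\cA_q$ over the finite S5 models.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item Take $\psi$ from Lemma \ref{LemRecover}, and put
\[
\cC\coloneqq\Ann_{\{c\}}(\top,\ \lnot\srt g_1\land\lnot\psi,\ \dots,\ \lnot\srt g_{q-1}\land\lnot\psi).
\]
Then $\cB;\cC$ and $\cA_q$ have the same frame, the same actual event and logically equivalent preconditions.

\item Apply Lemma \ref{LemNoCompletion} with $\cB'=\cB$.

\item Suppose that such a plan exists. By Lemma \ref{LemFrame}, the product of the numbers of events of its steps is at least $2q$. Their sum is at most $q+2\le5$, and there are at least two steps. So there are exactly two steps $\cB',\cC'$, with $2$ and $q$ events in some order. By Lemmas \ref{LemFrame} and \ref{LemOrder}, $\cB'$ has two events and a $G$-frame, and $\cC'$ has a $\{c\}$-frame.

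Apply Lemma \ref{LemFibre} to $\cM_\mu$. Let $K$ be a $G$-component of $\cM_\mu$, and let $K_x$ be the extension of $\beta_x$ in $K$. By Lemma \ref{LemModels}(\ref{ItOne}), $K_x$ is nonempty and connected. For $v\in K_x$, the world $(v,x,0)$ of $\cM_\mu\otimes\cA_q$ is a $c$-successor of the actual world, and its $G$-component projects onto $K_x$. Hence $\cM_\mu\otimes\cB'\otimes\cC'$ has $G$-components projecting onto $K_0$ and onto $K_1$.

If $K$ has one world, this shows that $\cB'$ makes at least one copy of it. Otherwise $K_0,K_1$ are $K$ and $K\setminus\{z\}$ in some order, and by Lemma \ref{LemForce} these are also the extensions in $K$ of the two preconditions of $\cB'$. Thus $\cM_\mu\otimes\cB'$ and $\cM_\mu\otimes\cB$ have the same $G$-components. This contradicts Lemma \ref{LemNoCompletion}. \qedhere
\end{enumerate}
\end{proof}

\section{The complexities of the decomposition problems}
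\label{SecComp}

Each of the following problems is stated relative to a class $\cK$ of Kripke models. When $\cK$ is the class of all Kripke models, each lies in $\Sigma_1^0$, since one can enumerate the candidates and test them by Proposition \ref{ProDec}.

\begin{problem}\label{PrWidth}
Given $\cA$, is there a plan of width less than $|\cA|$ that is equivalent to $\cA$ over $\cK$?
\end{problem}

\begin{corollary}
Let $|A|\ge2$ and let $\cK$ be the class of all Kripke models. Problem \ref{PrWidth} is $\Sigma^0_1$-complete, even for three-event announcements. Moreover, let $\mathrm{wd}(\cA)$ be the least width of a plan equivalent to $\cA$. For no function $g:\mathbb N\to\mathbb N$ is there an algorithm that, given $\cA$, always outputs a number between $\mathrm{wd}(\cA)$ and $g(\mathrm{wd}(\cA))$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{ThmWidth} with $N=3$. For the second, take $N>\max\{2,g(1),g(2)\}$. On the instances of Theorem \ref{ThmWidth}, the output would be less than $N$ iff there is no tiling.
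\end{proof}

\begin{problem}\label{PrTwo}
Given a four-event $\cA$, are there two-event action models $\cB,\cC$ with $\cA\equiv_\cK\cB;\cC$?
\end{problem}

\begin{problem}\label{PrSize}
Given a six-event $\cA$, is there a plan of size at most $5$ that is equivalent to $\cA$ over $\cK$?
\end{problem}

\begin{problem}\label{PrDiv}
Given $\cA$ and $\cB$, is there an action model $\cC$, with any number of events, such that $\cA\equiv_\cK\cB;\cC$?
\end{problem}

\begin{corollary}
Let $|A|\ge3$ and let $\cK$ contain all finite S5 models. Then Problems \ref{PrTwo}, \ref{PrSize} and \ref{PrDiv} are $\Sigma_1^0$-hard, and the least size of an equivalent plan is not computable. This remains true if all action models involved must have equivalence relations and one actual event. Over all Kripke models, the three problems are $\Sigma^0_1$-complete.
\end{corollary}
\begin{proof}
The relation $\equiv$ implies $\equiv_\cK$, which implies $\eqS$. For Problems \ref{PrTwo} and \ref{PrDiv}, use Theorem \ref{ThmSize} with $q=2$. For Problem \ref{PrSize}, use $q=3$, and note that Lemma \ref{LemFrame} excludes a single step with at most five events. The factors in Theorem \ref{ThmSize}(\ref{ItYes}) are announcements, so they meet the additional requirement.
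\end{proof}

\begin{proposition}\label{ProDepth}
Let $|A|\ge3$. There is no computable function $k(\cdot)$ with the following property: whenever a four-event $\cA$ is equivalent over all Kripke models to a composition of two two-event action models, there are two-event $\cB',\cC'$ of depth at most $k(\cA)$ with $\cA\eqS\cB';\cC'$. This holds even when $\delta(\cA)\le10$.
\end{proposition}
\begin{proof}
We first remove unnecessary propositions. Suppose that $\cA\eqS\cB';\cC'$. Let $P'$ be the set of propositions that occur in the factors but not in $\cA$, and obtain $\cB'',\cC''$ by replacing them with $\bot$. For a finite S5 model $\cM$, let $\cM'$ be $\cM$ with $P'$ made false everywhere. The models $\cM\otimes\cA$ and $\cM'\otimes\cA$ differ only in their valuations, and so do $\cM\otimes\cB''\otimes\cC''$ and $\cM'\otimes\cB'\otimes\cC'$. The bisimulation that Lemma \ref{LemFibre} gives for $\cM'$ relates only worlds over the same world, so it also works for $\cM$. Thus $\cA\eqS\cB'';\cC''$.

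Now suppose that $k(\cdot)$ exists. Given $\TM$, list all pairs of two-event action models whose preconditions are disjunctions of canonical formulas for the propositions of $\cA_2$ and the depth $k(\cA_2)$. By Proposition \ref{ProCan}, this list is finite and computable. By Theorem \ref{ThmSize} and the first paragraph, $\TM$ does not halt iff the composition of every listed pair disagrees with $\cA_2$ on some finite S5 model. A disagreement on a finite model is witnessed by finitely many propositions, so it can be found by search. Non-halting would then be semidecidable, a contradiction.
\end{proof}

\section{Conclusion and Discussion}
\label{SecConc}

Over arbitrary Kripke models, one can decide whether two plans have the same effect, and one can compute a smallest single action model with that effect \cite{ERS,SE,Li}. We have shown that minimization becomes impossible once the result may have several steps. With at least two agents and over arbitrary Kripke models, the least width cannot be computed or approximated. With at least three agents and over any class containing the finite S5 models, the least size cannot be computed, and divisibility is undecidable.

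Both results have the same cause. The preconditions of a single action model are all evaluated in the original Kripke model, whereas a later step of a plan sees only what the earlier steps have left. In Section \ref{SecWidth}, this forces an order on the steps, and the question is whether that order has finite height. In Sections \ref{SecHide} and \ref{SecSize}, the second step must reconstruct one bit, and there is no computable bound on how deep it has to look.

Several cases are not covered. Lemma \ref{LemPrime} uses models of bounded height, which are not reflexive, so we do not know whether Problem \ref{PrWidth} is undecidable over S5 or KD45. Theorem \ref{ThmSize} uses three agents, and we leave two-agent S5 open. Our lower bounds also assume that the steps do not change facts, and our hard instances have modal preconditions. Whether optimal plans can be computed for action models with propositional preconditions is a natural next question.

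\end{document}
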